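# When Is Hashing Necessary for Linear-Time Estimation of Divergence Measures?

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine when hashing is needed to estimate a divergence in linear time. Suppose that $N$ samples are drawn from each of two $s$-Hölder densities on $[0,1]^d$. With hashing, the minimax MSE rate for a smooth f-divergence can be attained in expected time $O(N)$ for every $s>0$. We model estimators that do not hash by randomized decision trees. The trees may test arbitrary linear inequalities in all the data, and bounded degree inequalities in a bounded number of linear forms, such as distance comparisons. We prove that the best MSE attainable with $T$ tests, $N\le T\le N\log N$, has the exact order
$$\frac1N+\Big(\frac{\log N}{NT}\Big)^{4s/(4s+d)}.$$
Thus $O(N)$ comparisons give the minimax rate when $s>d/4$, while $\Theta(N\log N)$ are required when $s\le d/4$. For detecting a nonzero divergence at the optimal rate, $\Theta(N\log N)$ comparisons are required at every smoothness. The lower bounds are unconditional. To our knowledge they are the first superlinear bounds on the number of operations for these problems.

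## 1 Introduction

The statistical difficulty of estimating smooth density functionals has been studied for several decades. Bickel and Ritov [1] and Birgé and Massart [2] identified the MSE rate $N^{-1}+N^{-8s/(4s+d)}$ for densities with $s$ derivatives in dimension $d$. Attaining it below $s=d/4$ calls for the cubic corrections developed in [3, 4]. For divergences, Krishnamurthy et al. [5] and Berrett and Samworth [6] gave estimators with the parametric rate. Holzmann and Meister [7] recently obtained this rate assuming smoothness of the density ratio only.

Noshad and Hero [8] made runtime the main concern. Their estimator maps each sample to a grid cell with the floor function, and maps the cells to $O(N)$ buckets with a random hash. For sufficiently smooth densities they report MSE $O(1/N)$ in time $O(N)$. They contrast this with the $O(kN\log N)$ time of the nearest neighbor ratio (NNR) estimator [9]. In two-sample testing, bin counting is minimax optimal [10], and recent work obtains optimal kernel tests in subquadratic time [11, 12]. These results analyze particular algorithms. The lower bounds for distribution testing in [13] apply to all algorithms, but concern memory and communication.

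The two runtimes compared in [8] belong to different models of computation. A nearest neighbor method learns about the data through comparisons, whereas the floor function extracts $\log N$ bits in one step. This raises the question of whether hashing is really needed for linear time.

The corresponding question for the closest pair problem has a classical answer. Hashing gives time $O(N)$ [14], and algebraic decision trees need $\Omega(N\log N)$ tests [15], even with randomization [16]. Those lower bounds use the fact that an exact question must be answered on every input. An estimator only has to be approximately right on most random inputs, so they do not apply to it.

In this paper we find the exact trade-off between accuracy and the number of comparisons. The main result is the lower bound. We show that a tree with $T$ tests can be simulated from a noisy copy of the data and $O(T/\log N)$ exact linear measurements. We then show that these measurements expose the fine structure of only $O(T/\log N)$ samples, even though each measurement may involve all of them. The matching estimator locates only $O(T/\log N)$ samples precisely.

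## 2 Hash-Based and Hash-Free Estimation

This section defines the model and states the estimation results. The lower bounds are proved in Section 4 and the upper bounds in the Appendix.

Let $X_1,\dots,X_N\sim f_1$ and $Y_1,\dots,Y_N\sim f_2$ be independent. The quantity to be estimated is
$$D_g(f_1\|f_2)=\int g\Big(\frac{f_1}{f_2}\Big)f_2,$$
where $g\in C^\infty(0,\infty)$, $g(1)=0$ and $g''>0$. This covers the KL, squared Hellinger and $\alpha$-divergences.

Fix $s>0$, $0<C_L<1<C_U$ and $C_H>1$. Let $\mathcal H$ be the set of pairs of densities on $[0,1]^d$ with $C_L\le f_i\le C_U$ and $\|f_i\|_{C^s}\le C_H$. The norm bounds the derivatives up to order $\lceil s\rceil-1$, and the Hölder constants of the highest ones with exponent $s+1-\lceil s\rceil$. All statements are for sufficiently large $N$.

**Definition (Comparison tree).** Fix an integer $r\ge1$, and let $z\in\mathbb R^{2Nd}$ list all the coordinates of the data. In a *comparison tree of order $r$*, each internal node branches on the sign ($-$, $0$ or $+$) of
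$$p(\ell_1(z),\dots,\ell_r(z)).$$
Here the $\ell_j$ are arbitrary real linear forms, and $p$ is a polynomial of degree at most $r$. Each leaf outputs a polynomial of degree at most $r$ in all of $z$. The tree may be drawn at random, independently of the data. Its *cost* is the expected number of tests performed, maximized over $\mathcal H$.

**Remark 1.** All computation other than the tests is free. The model contains linear decision trees, distance comparisons, and orientation and in-sphere tests. It therefore covers any statistic of a nearest neighbor graph, minimal spanning tree or Delaunay graph with unweighted edges, including NNR. It also covers histogram estimators such as that of [8] when the floor is computed by comparisons.

Runtimes refer to the real RAM, with unit cost for drawing a random integer and for evaluating a derivative of $g$. A *hash-based* algorithm may also use the floor function. For $N\le T\le N\log N$ define
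$$\sigma=\frac sd,\qquad \delta=\frac{T}{N\log N},\qquad \lambda(N,T)=(\delta N^2)^{-\frac{2\sigma}{1+4\sigma}}=\Big(\frac{\log N}{NT}\Big)^{\frac{2s}{4s+d}}.$$

**Theorem 2.1.** *There is a hash-based estimator with expected runtime $O(N)$ and MSE $O(N^{-1}+N^{-8s/(4s+d)})$, uniformly over $\mathcal H$. This is the minimax rate.*

The rate in Theorem 2.1 is the classical one. The next two theorems show what is lost without hashing.

**Theorem 2.2.** *For each $r$ there is $c>0$ such that, for $N\le T\le N\log N$, every comparison tree $\widehat D$ of order $r$ and cost at most $T$ satisfies*
$$\sup_{\mathcal H}\mathbb E(\widehat D-D_g)^2\ \ge\ c\,\big(N^{-1}+\lambda(N,T)^2\big).$$

**Theorem 2.3.** *For $N\le T\le N\log N$ there is an estimator with MSE $O(N^{-1}+\lambda(N,T)^2)$ over $\mathcal H$ that runs in expected time $O(T)$ without the floor function. It is a comparison tree of order $1$ and cost at most $T$, and each test compares one coordinate with a constant.*

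**Corollary 2.4.** *If $s>d/4$, the minimax rate is attainable in time $O(N)$ without hashing. If $s\le d/4$, the least cost of a comparison tree attaining it is $\Theta(N\log N)$.*

**Remark 2.** At $s=d/4$ the best MSE of a tree has order $(\log N)/T$. Linear time then gives the parametric rate with hashing, and only $(\log N)/N$ with comparisons.

Both upper bounds use the following procedure, which is specified in Appendix A.

> **Algorithm 1: Divergence estimation with a budget**
>
> 1. Form coarse histograms from $\sqrt N$ samples, and expand $D_g$ around them.
> 2. Estimate the linear term scale by scale, using about $N/(j+1)^3$ samples at scale $2^{-j}$.
> 3. Estimate the nonlinear terms from $N^{1-\eta}$ samples, omitting the finest scales of the quadratic term.
> 4. Estimate each omitted scale on a random union of slabs of volume $\delta$.
> 5. Output the sum.

## 3 Divergence Detection

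One motivation given in [8] for fast estimation is the detection of changes. We consider the basic problem of testing $f_1=f_2$ against $D_g(f_1\|f_2)\ge\Delta$ within $\mathcal H$. A tree rejects when its output is positive. We say that it *detects* $\Delta$ if both error probabilities are at most $1/3$.

**Theorem 3.1.** *Let $s>0$, $r\ge1$ and $N\le T\le N\log N$. The smallest $\Delta$ detected by a comparison tree of order $r$ and cost at most $T$ has order $\lambda(N,T)$. A hash-based test detects the optimal order $N^{-4s/(4s+d)}$ in expected time $O(N)$.*

The last statement is essentially known [10]. The first shows that optimal detection requires $\Theta(N\log N)$ comparisons however smooth the densities are.

## 4 Proofs

We now prove Theorem 2.2 and the lower bound in Theorem 3.1. Three published results are used.

**(F1)** (Carbery and Wright [17].) A nonzero polynomial $p$ of degree at most $r$ in any number of independent standard Gaussians satisfies $\mathbb P(|p|\le\alpha\|p\|_2)\le Cr\alpha^{1/r}$.

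**(F2)** (Cohen et al. [18, Lemma 1].) Let $W\subset\mathbb R^n$ be a subspace and let $\tau>0$. There is a diagonal matrix $M$ with entries in $[0,1]$, at most $\dim W/\tau$ of its diagonal entries being different from $1$, such that the orthogonal projection onto $MW$ has all diagonal entries at most $\tau$.

**(F3)** (Tropp [19, Theorem 1.1].) Let $Z$ be a sum of independent positive semidefinite $n\times n$ matrices of norm at most $b$, with $\|\mathbb EZ\|\le\mu$. Then $\mathbb P(\|Z\|\ge t)\le n(e\mu/t)^{t/b}$ for $t\ge e\mu$.

A quantity is *negligible* if it is $O(N^{-a})$ for every $a$. A large constant $A\ge1$ will be chosen last. The constants $C$ do not depend on $A$, and all bounds are uniform in $T$ and in the tree.

**The alternatives.** Let $K$ be the least power of two for which $k=K^d$ satisfies $k^{1+4\sigma}\ge A\delta N^2$. Then $k\ge N^{1/(1+4\sigma)}$. Put
$$\rho=N^{-\gamma},\qquad \gamma=\frac1{8d(1+4\sigma)}.$$
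*Cells* are the dyadic cubes of side $1/K$. *Blocks* are the dyadic cubes of side $h\in(\rho^2/2,\rho^2]$. These choices give
$$K^{-1}\le\rho^8,\qquad h^d\ge N^{-1/2}+k^{-1/2}.\tag{1}$$
A cell or block is *active* if it lies in $[3/8,5/8]^d$.

Fix an integer $Q$ with $\rho^Q\le N^{-r-5}$. Take a nonzero smooth function $0\le\psi_0\le1$ supported in $(0,1)^d$, and set
$$\psi(u)=\sum_{l=0}^{2^Q-1}(-1)^{\omega(l)}\psi_0(2^Qu_1-l,u_2,\dots,u_d),$$
where $\omega(l)$ is the binary digit sum of $l$. By Prouhet's identity, $\sum_l(-1)^{\omega(l)}l^j=0$ for $0\le j<Q$. Hence *every continuous odd function of $\psi$ is orthogonal to the polynomials of degree less than $Q$*.

Let $\psi_c$ be the copy of $\psi$ on an active cell $c$, with the same height. For independent uniform signs $\theta_c$ define
$$v_\theta=\sum_c\theta_c\psi_c,\qquad f_\theta=1+\varepsilon v_\theta,\qquad\varepsilon=c_0K^{-s}.$$
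Apart from the choice of $\psi$, this is the usual prior [2]. For a small constant $c_0\le1$ we have $(f_\theta,1)\in\mathcal H$ and
$$D_g(f_\theta\|1)\ge c\varepsilon^2\ge c_A\lambda(N,T),\qquad \kappa:=\frac{\varepsilon^4\delta N^2}{k}\le\frac1A.\tag{2}$$
Let $\mathbb P_0$ be the law of the data under $(1,1)$. Let $\mathbb P_1$ be the mixture over $\theta$ of the laws under $(f_\theta,1)$.

**Proposition 4.1.** *If $A$ is large enough, then for every tree $\widehat D$ of order $r$ and cost at most $T$, and every real $t_0$,*
$$\mathbb P_1(\widehat D\le t_0)\ge\mathbb P_0(\widehat D\le t_0)-\tfrac1{10}.$$

**Reduction to Gaussian noise.** Cut the tree at depth $100T$. By Markov's inequality this changes each of the two probabilities by at most $1/100$.

Let $y_i$ be uniform on $[1/4,3/4]^d$ and let $\xi_i$ be standard Gaussian in $\mathbb R^d$, all independent. Let $q$ be the density of
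$$x_i=y_i+\rho\xi_i.$$
Then $2^{-d}q\le1$. On the active cells $2^{-d}q$ differs negligibly from $1$, and the mass of $q$ outside the unit cube is negligible. Let $q_0$ be the probability density on the unit cube proportional to $1-2^{-d}q$. Up to negligible $L^1$ errors, the uniform density and the density $f_\theta$ equal
$$2^{-d}q+(1-2^{-d})q_0\qquad\text{and}\qquad2^{-d}qf_\theta+(1-2^{-d})q_0 .$$

The choices of mixture component, the draws from $q_0$, and the $Y$ sample have the same law under both hypotheses. We condition on them and on the randomness of the tree. What remains is a deterministic tree of order $r$ and depth at most $100T$, with input $x=(x_1,\dots,x_N)\in\mathbb R^n$, where $n=Nd$.

From now on $\mathbb P$ and $\mathbb E$ refer to $(y,\xi)$. Write
$$\Lambda_I=\mathbb E_\theta\prod_{i\in I}f_\theta(x_i),\qquad\Lambda=\Lambda_{\{1,\dots,N\}},\qquad\Omega=\{\widehat D\le t_0\}.$$
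By (2), Proposition 4.1 follows from
$$\mathbb E[\Lambda\mathbf 1_\Omega]\ge\mathbb P(\Omega)-C\sqrt\kappa-o(1).\tag{3}$$

We have $\mathbb E\Lambda=1+o(1)$. Up to a negligible error, $\int qf_\theta f_{\theta'}=1+2^d\varepsilon^2\|\psi\|_2^2k^{-1}\sum_c\theta_c\theta'_c$. The bounds $1+u\le e^u$ and $\cosh u\le e^{u^2/2}$ therefore give
$$\mathbb E\Lambda^2\le(1+o(1))\,e^{C\kappa/\delta}=O(N^C).\tag{4}$$
By Cauchy–Schwarz, an event of negligible probability remains negligible when weighted by $\Lambda$.

The first lemma replaces the tree by a few linear measurements. We write $P_W$ for the orthogonal projection onto $W$. Conditioning on a noisy copy of the input is a device familiar from stochastic localization [20].

**Lemma 4.2.** *There are a $\sigma$-field $\mathcal F$, an $\mathcal F$-measurable subspace $W$ taking finitely many values, and an $\mathcal F$-measurable leaf, such that:*

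1. *$\dim W\le C\delta N$;*
2. *given $\mathcal F$, the vector $x$ is Gaussian with covariance $\rho^2(I-P_W)$;*
3. *except with negligible probability, the leaf is the one reached by $x$.*

**Proof.** We simulate the tree while knowing only $y$ and $P_W\xi$, starting from $W=\{0\}$. Put $\mu=y+\rho P_W\xi$.

Consider a node with test function $F$. Let $E$ be the orthogonal complement of $W$ in $W+\mathrm{span}(\ell_1,\dots,\ell_r)$. Then $\dim E\le r$ and $F(x)=F(\mu+\rho P_E\xi)$. Call the node *safe* if the sign of $F(\mu+u)$ is constant over $u\in E$ with $|u|\le\rho\log N$.

At a safe node we follow this sign. At an unsafe node we observe $P_E\xi$, replace $W$ by $W+E$, and follow the true sign. At the $m$th unsafe node, where $m=\lceil C_1\delta N\rceil$, we abort and return an arbitrary leaf. Let $\mathcal F$ be generated by everything observed.

Claim 1 is immediate. Each new direction is chosen from earlier observations only. By induction, $(I-P_W)\xi$ is conditionally standard Gaussian on $W^\perp$ at every step, which gives claim 2. A wrong step at a safe node requires $|P_E\xi|>\log N$. This has negligible probability, also after summing over $100T$ steps.

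It remains to bound the probability of aborting. Fix a path in the tree together with the positions of $m$ unsafe nodes on it. There are at most $e^{CT}$ such patterns. A pattern determines the functions $F_j$ and the spaces $W_j,E_j$ at its unsafe nodes, and $W_j=E_1\oplus\dots\oplus E_{j-1}$. If the simulation follows the pattern, then for every $j\le m$ the following event $U_j$ occurs: the polynomial
$$u\mapsto F_j(P_{W_j}x+u),\qquad u\in E_j,$$
is not identically zero and has a zero within distance $\rho\log N$ of $P_{E_j}y$.

The density of $y$ is at most $C^n$ times the standard Gaussian density. At the price of this factor we may take $y$ to be standard Gaussian. Then $P_{E_j}y$ is independent of $(P_{W_j}y,\xi)$, and this pair determines both $U_1,\dots,U_{j-1}$ and the polynomial above.

Normalize that polynomial to have Gaussian $L^2$ norm one. It has at most $r$ variables and degree at most $r$, so its gradient is bounded by $C(1+|u|)^r$. On $U_j\cap\{|P_{E_j}y|\le\log N\}$, its absolute value at $P_{E_j}y$ is therefore at most $C\rho\log^{r+1}N$. By (F1), the conditional probability of $U_j$ is at most $\rho^{1/(2r)}$. Thus
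$$\mathbb P(\text{abort})\le e^{CT}C^nN^{-\gamma m/(2r)}\le e^{-T}$$
for a large constant $C_1$, because $m\log N\ge C_1T$ and $T\ge N$. ∎

The measurements may involve every sample. We next show that independent noise nevertheless remains on most samples, provided that only a sparse set of them is examined.

**Lemma 4.3.** *The subspace $W$ determines a set $B\subset\{1,\dots,N\}$ with $|B|\le C\delta N$, and a family of "good" index sets, with the following properties.*

1. *Every set of at most four indices is good.*
2. *A random set that includes the indices independently, each with probability at most $2\varepsilon$, is good with probability $1-o(1)$.*
3. *If $J$ is good, then given $\mathcal F$ the vector $x$ has the law of $x'+L\zeta$. Here $\zeta=(\zeta_i)_{i\in J\setminus B}$ is standard Gaussian and independent of $x'$, the map $L$ is linear, and*
$$(L\zeta)_i=\rho\zeta_i/\sqrt2\ \ (i\in J\setminus B),\qquad(L\zeta)_i=0\ \ (i\in J\cap B).$$

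**Proof.** Since $\varepsilon\le N^{-\sigma/(1+4\sigma)}$, we can fix $\tau\le1/(8d)$ such that $n(4e\varepsilon)^{1/(2d\tau)}\to0$. Take $M$ from (F2), and let $P'$ be the projection onto $MW$. Let $B$ consist of the samples having a coordinate whose weight in $M$ differs from $1$. Then $|B|\le\dim W/\tau$.

Let $I_J$ be the projection onto the coordinates of the samples in $J$. Call $J$ good if $\|P'I_JP'\|\le1/2$. Each matrix $P'I_{\{i\}}P'$ has trace at most $d\tau$, which gives property 1. These matrices sum to $P'$, so (F3) gives property 2.

For good $J$ and $u=I_Ju$,
$$\begin{aligned}u^\top(I-P_W)u=\mathrm{dist}(u,W)^2&\ge\mathrm{dist}(Mu,MW)^2=|Mu|^2-|P'Mu|^2\\&\ge\tfrac12|Mu|^2\ge\tfrac12|I_{J\setminus B}u|^2.\end{aligned}$$
So the conditional covariance of $x_J$ dominates $\frac12\rho^2I_{J\setminus B}$, which gives the decomposition on the coordinates of $J$. The remaining coordinates are an affine function of $x_J$ plus an independent Gaussian vector. The decomposition therefore extends to them. ∎

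The next lemma handles the polynomial at the leaf. It uses a local concentration argument of the kind used to fool Gaussian polynomial threshold functions [21].

**Lemma 4.4.** *Let $\zeta=(\zeta_i)$ consist of at most $N$ independent standard Gaussian vectors in $\mathbb R^d$. Uniformly in $\theta$, in the points $x'_i$, and in polynomials $p$ of degree at most $r$,*
$$\mathbb E\Big[\mathbf 1\{p(\zeta)\le0\}\prod_i\big(1+v_\theta(x'_i+\rho\zeta_i/\sqrt2)\big)\Big]=\mathbb P(p(\zeta)\le0)+o(1).$$

**Proof.** Denote the product by $w\ge0$. Write $\zeta=\sqrt{1-\rho^2}\,a+\rho b$ with $a,b$ independent standard Gaussians, and fix $a$.

In the variable $b_i$, each cell has side at most $\rho$, by (1). Take a monomial in $b_i$ of degree at most $2r$, multiply it by the Gaussian density, and Taylor expand on each cell. The vanishing moments of $\psi$ show that the integral against $v_\theta$ is $O(\rho^Q)$. Taking the product over $i$, we obtain
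$$|\mathbb E_b[w\,b^\alpha]-\mathbb E_b[b^\alpha]|\le CN\rho^Q\qquad(|\alpha|\le2r).$$

There are $O(N^r)$ orthonormal Hermite polynomials of degree at most $r$. Each has boundedly many terms, with bounded coefficients. Their Gram matrix under the weight $w$ is thus within $o(1)$ of the identity in operator norm. Hence
$$\mathbb E_bw=1+o(1),\qquad\mathbb E_b[wu^2]\le2\,\mathbb E_b[u^2]\tag{5}$$
for every polynomial $u$ in $b$ of degree at most $r$.

This settles the case $p=0$. Otherwise normalize $\mathbb Ep^2=1$ and put $\bar p(a)=\mathbb E_bp$. The Hermite expansion gives $\mathbb E(p-\bar p)^2\le r\rho^2$. By (F1), $\mathbb P(|\bar p|\le\sqrt\rho)\le C\rho^{1/(2r)}$.

The indicators of $p\le0$ and $\bar p\le0$ can differ only if $|\bar p|\le\sqrt\rho$ or $|p-\bar p|\ge\sqrt\rho$. By Markov's inequality and (5), this event has measure $o(1)$, with or without the weight $w$. Finally, (5) gives $\mathbb E[w\mathbf 1\{\bar p\le0\}]=\mathbb P(\bar p\le0)+o(1)$. ∎

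We can now remove from the likelihood ratio all the samples outside $B$.

**Lemma 4.5.** $\ \mathbb E[\Lambda\mathbf 1_\Omega]\ge\mathbb P(\Omega)-\mathbb E(1-\Lambda_B)_+-o(1)$.

**Proof.** By Lemma 4.2 and (4), we may replace $\Omega$ by the event that the polynomial of the simulated leaf is at most $t_0$ at $x$.

Write $f_\theta=(1-\varepsilon)+\varepsilon(1+v_\theta)$ and $\pi(J)=\varepsilon^{|J|}(1-\varepsilon)^{N-|J|}$. Then
$$\prod_if_\theta(x_i)=\sum_J\pi(J)\prod_{i\in J}(1+v_\theta(x_i)).$$
All terms are nonnegative, so we may discard the sets that are not good. For good $J$, use Lemma 4.3 and condition on $x'$. This fixes the factors in $J\cap B$, and Lemma 4.4 applies to the others. Hence, for a deterministic sequence $\eta_N\to0$,
$$\mathbb E\Big[\mathbf 1_\Omega\prod_if_\theta(x_i)\Bigm|\mathcal F\Big]\ge\mathbb E\Big[(\mathbf 1_\Omega-\eta_N)\sum_{J\text{ good}}\pi(J)\prod_{i\in J\cap B}(1+v_\theta(x_i))\Bigm|\mathcal F\Big].$$

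The inner sum equals $\prod_{i\in B}f_\theta(x_i)$ times the probability that a certain random set is good. That set includes the indices independently, with probability $\varepsilon$ for $i\notin B$ and $\varepsilon(1+v_\theta(x_i))/f_\theta(x_i)\le2\varepsilon$ for $i\in B$. By Lemma 4.3 it is good with probability $1-o(1)$, uniformly in $x$ and $\theta$. Averaging over $\theta$ gives
$$\mathbb E[\Lambda\mathbf 1_\Omega]\ge\mathbb E[\Lambda_B\mathbf 1_\Omega]-o(1)\,\mathbb E\Lambda_B.$$

The same argument with the whole space in place of $\Omega$ shows that $\mathbb E\Lambda_B\le1+o(1)$. We conclude using $\Lambda_B\mathbf 1_\Omega\ge\mathbf 1_\Omega-(1-\Lambda_B)_+$. ∎

The set $B$ depends on the data, so its samples need not be independent. The last lemma shows that they still carry only an $O(\delta)$ share of the evidence.

**Lemma 4.6.** $\ \mathbb E(1-\Lambda_B)_+\le C\sqrt\kappa+o(1)$.

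**Proof.** Put $t_c=\operatorname{artanh}(\varepsilon\psi_c)$, so that $|t_c|\le2\varepsilon$. Let $m_c$ be the number of samples of $B$ in the active cell $c$, and let
$$S_c=\sum_{i<j,\ i,j\in B}t_c(x_i)t_c(x_j).$$
Averaging over the signs gives
$$\Lambda_B=\prod_c\frac{\cosh\big(\sum_{i\in B}t_c(x_i)\big)}{\prod_{i\in B}\cosh t_c(x_i)}.$$
A factor with $m_c\le1$ equals one. For the others, use $u^2/2-u^4/12\le\log\cosh u\le u^2/2$ and $(\sum_{i\in B}t_c(x_i))^2=2S_c+\sum_{i\in B}t_c(x_i)^2$. The logarithm of each factor is then at least $S_c-S_c^2-C\varepsilon^4m_c(m_c-1)$. Since $1-u\le-\log u$,
$$(1-\Lambda_B)_+\le\Big|\sum_cS_c\Big|+\sum_cS_c^2+C\varepsilon^4\sum_cm_c(m_c-1).\tag{6}$$

*Step 1: smoothing one sample.* Let $\Pi_i$ act on the variable $x_i$ as the $L^2$ projection, on each block, onto the polynomials of degree less than $Q$. If $\phi$ is a spherical Gaussian density with standard deviation at least $\rho/\sqrt2$, Taylor's theorem gives $\|\phi-\Pi_i\phi\|_1\le C(h/\rho)^Q\le C\rho^Q$.

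Let $V$ be a function of $x_i$ and at most three other samples, with $|V|\le1$. Since $\Pi_i$ is self-adjoint, properties 1 and 3 of Lemma 4.3 give
$$\mathbb E[V-\Pi_iV\mid\mathcal F]=O(\rho^Q)\quad\text{on }\{i\notin B\}.\tag{7}$$
Conditioning on $y$ instead gives $\mathbb E[V-\Pi_iV]=O(\rho^Q)$. By subtraction,
$$\mathbb E[\mathbf 1\{i\in B\}V]=\mathbb E[\mathbf 1\{i\in B\}\Pi_iV]+O(\rho^Q).\tag{8}$$
These estimates will be applied to $O(N^4)$ terms, so their errors total $o(1)$.

*Step 2: comparison with the full sample.* Fix signs $\chi_c$, and define
$$H_{ij}=\sum_c\chi_ct_c(x_i)t_c(x_j),\qquad S=\sum_{i<j}H_{ij},\qquad S_B=\sum_c\chi_cS_c,$$
$$V_i=\Big(\sum_{j\ne i}H_{ij}\Big)^2-\frac12\sum_{j\ne i}H_{ij}^2.$$
Since $t_c$ is an odd function of $\psi_c$, we have $\Pi_iH_{ij}=0$. By (7), conditionally on $\mathcal F$ we may discard every product $H_{ij}H_{i'j'}$ in which some index outside $B$ occurs exactly once. Therefore
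$$\mathbb ES^2=\mathbb ES_B^2+\mathbb E\sum_{i\notin B}\Big[\Big(\sum_{j\in B}H_{ij}\Big)^2+\frac12\sum_{j\notin B,\,j\ne i}H_{ij}^2\Big]+o(1).$$
For $i\notin B$, the same rule reduces $V_i$ to this bracket minus $\frac12\sum_{j\in B}H_{ij}^2$. Hence
$$\mathbb ES^2\ge\mathbb ES_B^2+\mathbb E\sum_{i\notin B}V_i-o(1).$$
Without conditioning, both $\mathbb ES^2$ and $\sum_i\mathbb EV_i$ equal $\sum_{i<j}\mathbb EH_{ij}^2+o(1)$. Together with (8), this gives
$$\mathbb ES_B^2\le\mathbb E\sum_{i\in B}\Pi_iV_i+o(1).\tag{9}$$
Let $V_i'$ be $\varepsilon^4$ times the number of other samples sharing an active cell with $x_i$. Then (8) also gives
$$\varepsilon^4\,\mathbb E\sum_cm_c(m_c-1)=\mathbb E\sum_{i\in B}\Pi_iV'_i+o(1).\tag{10}$$

*Step 3: a bound that does not involve $B$.* For an active block $R$ put
$$Z_R=\#\{j:x_j\in R\}+\varepsilon^{-2}\sum_{c\subset R}\Big(\sum_{j=1}^Nt_c(x_j)\Big)^2.$$
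On a block, $|\Pi_iV|$ is at most $C$ times the average of $|V|$ as $x_i$ ranges over that block. A block contains $kh^d$ cells. So for $x_i\in R$,
$$|\Pi_iV_i|+|\Pi_iV_i'|\le\frac{C\varepsilon^4}{kh^d}Z_R.$$
Here removing the term $j=i$ from the inner sums costs only a constant factor, because $Z_R\ge1$. Both projections vanish outside the active blocks.

Expanding the squares splits $Z_R$ into two parts. The diagonal part is a sum of $N$ independent bounded terms, each nonzero with probability $O(h^d)$. The off-diagonal terms have second moments $O(h^d/k)$. Up to negligible errors they are centered and uncorrelated, because $\int t_c=0$ and $q$ is constant on the active blocks up to a negligible error. Thus
$$\mathbb EZ_R\le CNh^d,\qquad\mathbb V[Z_R]\le Ch^d(N+N^2/k).$$
By (1),
$$\mathbb E\max_RZ_R\le\max_R\mathbb EZ_R+\Big(\sum_R\mathbb V[Z_R]\Big)^{1/2}\le CNh^d.$$

Since $|B|\le C\delta N$, the right sides of (9) and (10) are at most $C\kappa+o(1)$. Taking all $\chi_c=1$ bounds the first term of (6) in mean square. Averaging (9) over independent random signs $\chi_c$ bounds the second term, and (10) bounds the third. As $\kappa\le1$, the lemma follows. ∎

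Lemmas 4.5 and 4.6 give (3), which proves Proposition 4.1.

**Proof of Theorem 2.2.** Apply Proposition 4.1 with $t_0=c_A\lambda(N,T)/2$. Either $\mathbb P_0(\widehat D>t_0)$ or $\mathbb P_1(\widehat D\le t_0)$ is at least $0.45$. By (2), the MSE is at least $0.45\,t_0^2$ for some pair in $\mathcal H$.

For the term $1/N$, fix a smooth $u\ne0$ with integral zero. The function $t\mapsto D_g(1+tu\|1)$ has positive derivative at a small fixed $t>0$. Le Cam's two-point bound, applied at $t$ and $t+cN^{-1/2}$, gives MSE at least $c'/N$ for every estimator. ∎

**Proof of the lower bounds in Theorems 2.1 and 3.1.** By Proposition 4.1 with $t_0=0$, the two error probabilities of a tree sum to at least $0.9$. So no tree of cost at most $T$ detects $c_A\lambda(N,T)$.

For unrestricted procedures take $\delta=1$. By (4), $\mathbb E(\Lambda-1)^2$ is small when $A$ is large. The conclusion of Proposition 4.1 then holds for every statistic, and the same arguments give the classical bounds. ∎

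## 5 Discussion

Table 1 collects the results.

**Table 1: The cost of optimal accuracy with and without hashing**

| Problem | Optimal rate | Time with hashing | Cost of a comparison tree | Loss factor with $O(N)$ comparisons |
|---|---|---|---|---|
| MSE, $s>d/4$ | $1/N$ | $O(N)$ | $O(N)$ | constant |
| MSE, $s=d/4$ | $1/N$ | $O(N)$ | $\Theta(N\log N)$ | $\log N$ |
| MSE, $s<d/4$ | $N^{-8s/(4s+d)}$ | $O(N)$ | $\Theta(N\log N)$ | $(\log N)^{4s/(4s+d)}$ |
| Detection, any $s$ | $N^{-4s/(4s+d)}$ | $O(N)$ | $\Theta(N\log N)$ | $(\log N)^{2s/(4s+d)}$ |

In the range $s\ge d/2$ considered in [8], linear-time estimation on a known cube does not require hashing. The fine scales contribute so little that a subsample handles them. For rough densities, and for detection, the finest scale determines the error, and a constant fraction of the samples must be located at that scale. For Lipschitz densities this happens in estimation as soon as $d\ge4$.

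The results have two limitations. First, the upper bounds assume known smoothness and support; the lower bounds remain valid when these are unknown. Second, the lower bounds do not cover every real RAM program that avoids the floor function. They exclude nonlinear tests of unboundedly many linear forms, and outputs that are not bounded degree polynomials on the leaves, such as exact sums of logarithms of distances.

## 6 Conclusion

We determined, up to constant factors, the accuracy of divergence estimation and detection with a given number $T\ge N$ of comparisons. Relative to comparison trees, hashing saves a factor of $\log N$ in optimal estimation exactly when $s\le d/4$, and in optimal detection for all $s$. Whether the lower bounds extend to general algebraic computation trees remains open.

## A. Proof of the Upper Bounds in Theorems 2.1 and 2.3

The treatment of the cubic term follows the multiresolution idea of [3, 4]. The allocation of samples to scales is that of multilevel Monte Carlo [22]. Restriction to a random part of the domain is used in [13] to save communication. Notation introduced in Section 4 is not used here.

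A *resolution* is a power of $2^d$. For a resolution $a$, let $P_a$ be the $L^2$ projection onto the functions that are polynomials of degree at most $\lceil s\rceil$ on each of the $a$ dyadic cubes. Let $P_\infty$ be the identity. These projections are uniformly bounded on $L^\infty$. For finite $a$,
$$\|f_i-P_af_i\|_\infty\lesssim a^{-\sigma},\qquad\int P_a(t,x)^2\,dx\lesssim a.$$

**Lemma A.1.** *Fix $l\ge2$. Let $\nu_1,\dots,\nu_l$ be independent random signed measures with bounded mean densities $e_i$. Suppose that $\mathbb V[\int u\,d\nu_i]\lesssim\|u\|_2^2/n$ for all bounded $u$. Let $a_1\le\dots\le a_l$ be resolutions, of which only $a_l$ may be infinite. Then $U=\int w\prod_iP_{a_i}\nu_i$ is unbiased for $\int w\prod_iP_{a_i}e_i$, and*
$$\mathbb V[U]\lesssim\frac{\|w\|_\infty^2\max_i\|e_i\|_2^2}{n}+\frac{\|w\|_2^2}{n}\max_{\emptyset\ne I\subset\{1,\dots,l-1\}}\prod_{i\in I}\frac{a_i}{n}.$$

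**Proof.** Unbiasedness follows from independence. Write each $\nu_i$ as its mean plus a centered part, and expand the product. In a term with at least one centered factor, condition on everything except the centered factor of largest index. Its projection is a self-adjoint contraction. So the second moment of the term is at most $C/n$ times the expected squared $L^2$ norm of the product of $w$ and the other factors.

Each other centered factor has pointwise second moment $O(a_i/n)$, and the mean factors are bounded. This gives the second term of the bound. If there is no other centered factor, bounding one mean factor in $L^2$ gives the first term. ∎

Round $\delta$ down to a power of two; for Theorem 2.1 take $\delta=1$. Choose a resolution $k$ with $k^{1+4\sigma}\asymp\delta N^2$. Then
$$\lambda:=(\delta N^2)^{-2\sigma/(1+4\sigma)}\asymp k^{-2\sigma}\asymp\sqrt{k/\delta}\,/N.$$

**The pilot.** Let $f=(f_1,f_2)$. From $\sqrt N$ samples of each kind, form the pair $\hat f$ of histograms at resolution $k_*\asymp N^{1/(8(1+4\sigma))}$, clipped to $[C_L,C_U]$. Put
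$$e=f-\hat f,\qquad\beta=k_*^{-\min(s,1)/d}.$$
By Bernstein's inequality, $\|e\|_\infty\lesssim\beta$ outside an event whose probability is smaller than any power of $N$. The estimator is always bounded by a power of $N$, so we may condition on a pilot satisfying this bound. For $a\ge k_*$ we have $e-P_ae=f-P_af$.

Fix $p\ge3$ with $\beta^{p+1}\le1/N$. The function $\varphi(u_1,u_2)=u_2g(u_1/u_2)$ is homogeneous of degree one. Taylor's theorem therefore gives
$$D_g=\int\nabla\varphi(\hat f)\cdot f+\int R(e)+O(1/N).\tag{11}$$
Here $R$ is a polynomial with terms of degrees $2$ to $p$. Its coefficients are bounded, and constant on each pilot cube.

Split the remaining data into $p$ folds, and put $N_j=\lfloor N/(2p(j+1)^3)\rfloor$. To estimate the integral of a monomial in projections of $e$, replace $e$ in each factor by an empirical measure minus $\hat f$. A different fold is used for each factor. Different monomials may share data, since we add their root mean square errors.

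**The linear term.** Let $w_j$ be the average of $\nabla\varphi(\hat f)$ over the dyadic cubes of side $2^{-j}$, for $2^{jd}\le k_*$, and let $w_{-1}=0$. Then $\|w_j-w_{j-1}\|_\infty\lesssim2^{-j\min(s,1)}$. Estimate $\int(w_j-w_{j-1})\cdot f$ by averaging over $N_j$ samples. The sum of these estimates is unbiased for the first term of (11), and its standard deviation is at most
$$C\sum_j2^{-j\min(s,1)}N_j^{-1/2}\lesssim N^{-1/2}.$$

**The nonlinear terms.** For a small $\eta>0$, let $n\asymp N^{1-\eta}$. Choose resolutions $k_L\le k_M\le k_H\le k$ with
$$k_H\asymp kN^{-2\eta},\qquad k_L\asymp\min(k_H,n),\qquad k_M\asymp\sqrt{k_Lk_H}.$$
We take $\eta$ small enough that
$$k_L\ge k_*,\quad\frac{\beta^2}n\lesssim\frac1N,\quad\beta k_H^{-2\sigma}\lesssim\lambda,\quad k_L^2k_H\gtrsim k^2,\quad\frac1n\lesssim\lambda.\tag{12}$$
This is possible because $N^{1/(1+4\sigma)}\lesssim k\lesssim N^{2/(1+4\sigma)}$, so that at $\eta=0$ each inequality holds with a polynomial margin.

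Let $L,M,H$ be the projections of $e$ at these three resolutions, and define
$$\begin{aligned}G={}&R(L)+R'(L)[e-L]+\tfrac12R''(L)[H-L,\ 2e-H-L]\\&+\tfrac16R'''(L)[M-L,\ M-L,\ 3e-2M-L].\end{aligned}$$
Expand $R(e)$ to third order around $L$, and use the following identities of symmetric multilinear forms:
$$(e-L)^2=(H-L)(2e-H-L)+(e-H)^2,$$
$$(e-L)^3=(M-L)^2(3e-2M-L)+3(M-L)(e-M)^2+(e-M)^3.$$
Since $R''(L)=R''(0)+O(\beta)$, we get
$$R(e)=G+\tfrac12R''(0)[e-H,e-H]+O\big(k_L^{-4\sigma}+k_L^{-\sigma}k_M^{-2\sigma}+\beta k_H^{-2\sigma}\big).\tag{13}$$
By (12), the remainder is $O(\lambda)$.

Estimate each monomial of $\int G$ using $n$ samples per factor. Each monomial has between $2$ and $p$ factors, of which at most one is an unprojected $e$. After its finest factor is removed, it consists of copies of $L$ together with either at most one $H$ or at most two copies of $M$. Since $k_L\lesssim n$ and $k_M^2\lesssim nk_H$, Lemma A.1 bounds the variance by
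$$C(\beta^2/n+k_H/n^2)\lesssim N^{-1}+\lambda^2.$$

**The finest scales.** Put $k_j=k2^{-jd}$, and define $J$ by $k_J=k_H$. The second term of (13) equals $\sum_{j<J}q_j+O(\lambda)$, where
$$q_j=\tfrac12R''(0)\big[P_{k_j}e-P_{k_{j+1}}e,\ 2e-P_{k_j}e-P_{k_{j+1}}e\big],\qquad\|q_j\|_\infty\lesssim\lambda2^{2sj}.$$

Divide the cube along its first coordinate into $m_j=2^{\lceil4s+1\rceil j}$ equal strata. Divide each stratum into $1/\delta$ equal slabs, and select one uniformly at random, independently across strata. Let $A_j$ be the union of the selected slabs. We have $2^{Jd}\asymp N^{2\eta}$. So, after decreasing $\eta$ if necessary, each $A_j$ is a union of cubes of resolution $k_H$, and $m_J\le\sqrt N$.

The variable $\delta^{-1}\int_{A_j}q_j$ has mean $\int q_j$. It is a sum of $m_j$ independent terms bounded by $\|q_j\|_\infty/m_j$, so its variance is $O(\lambda^22^{-j})$. Estimate it using $N_j$ samples per factor. Given $A_j$, Lemma A.1 applies with $\|w\|_\infty^2\lesssim\delta^{-2}$ and $\|w\|_2^2\lesssim\delta^{-1}$. The total variance at scale $j$ is therefore at most a constant times
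$$\lambda^22^{-j}+\frac{\|e\|_2^2}{\delta^2N_j}+\frac{k_j}{\delta N_j^2}.$$
The last term is $O(\lambda^2(j+1)^62^{-jd})$. Summing standard deviations over $j<J$ gives
$$O\big(\lambda+\|e\|_2N^{-1/2}\log^4N\big),\tag{14}$$
which is $O(\lambda+N^{-1/2})$ because $\|e\|_2\lesssim\beta$. Together with (11) and (13), this proves that the MSE is $O(N^{-1}+\lambda^2)$.

**Runtime.** The pilot takes time $o(N)$. By bisection, the linear term takes time $O(\sum_j(j+1)N_j)=O(N)$.

In each monomial, split every factor into its empirical part and its pilot part. A projected empirical measure is stored as one polynomial per occupied cube. A term with an empirical factor is a sum over the occupied cubes, or the points, of its finest empirical factor. It therefore needs $O(1)$ cube lookups and arithmetic operations per sample. The terms with no empirical factor take total time $o(N)$.

Without hashing, a lookup is a descent in a dyadic tree and takes time $O(\log N)$. Estimating $\int G$ thus takes time $O(n\log N)=o(N)$. At scale $j$ only the samples in $A_j$ contribute. Membership in $A_j$ is decided by binary search in time $O(j+1)$, and the expected number of samples retained is $O(\delta N_j)$. The total expected time is
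$$O\Big(N+\sum_jN_j(j+1+\delta\log N)\Big)=O(T).$$

Each sample that is looked up can be rounded to precision $N^{-C}$ with $O(\log N)$ further comparisons. Once the cubes are fixed, the estimator is a polynomial with gradient $N^{O(1)}$, so for large $C$ rounding changes it by $O(1/N)$. The output then depends on the data only through comparisons of coordinates with constants. Running the algorithm on a small fixed fraction of the data makes the cost at most $T$. This proves Theorem 2.3.

With hashing, compute the index of a cube by the floor function. Store the occupied cubes, with their indices, in $O(N)$ buckets using a universal hash function and chaining [23]. A lookup then takes expected time $O(1)$. With $\delta=1$ the total expected time is $O(N)$, which proves Theorem 2.1. ∎

## B. Proof of the Upper Bounds in Theorem 3.1

The function $g''$ is bounded above and below by positive constants on $[C_L/C_U,C_U/C_L]$, and $\int(f_1-f_2)=0$. Hence $D_g\asymp\|f_1-f_2\|_2^2$ on $\mathcal H$.

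Apply the construction of Appendix A with no pilot and no linear term, taking $e=f_1-f_2$ and $R(e)=e^2$. Each factor is now estimated by a difference of two empirical measures. We have $G=2eH-H^2$, and (13) holds with no remainder. By Lemma A.1, (14) and $1/n\lesssim\lambda$, the resulting statistic $U$ satisfies
$$\mathbb E\big(U-\|e\|_2^2\big)^2\lesssim\lambda^2+\|e\|_2^2/n\lesssim\lambda^2+\lambda\|e\|_2^2.$$

Reject when $U>C_2\lambda$. By Chebyshev's inequality, the error probability is $O(1/C_2)$ both when $e=0$ and when $\|e\|_2^2\ge2C_2\lambda$. For a large constant $C_2$, the test therefore detects a constant multiple of $\lambda$. The bounds on cost and runtime are those of Appendix A. ∎
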